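\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathrm{E}}
\newcommand{\cO}{\mathcal{O}}

\title{\bf A Short Proof of the Error Bound for a Sample Quality Diagnostic in Intractable Normalizing Function Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Samplers for models with intractable normalizing functions are often inexact, so their output has to be checked. The approximate curvature diagnostic of Kang, Hughes and Haran serves this purpose. Its main theoretical support is an almost sure error bound for a batch means covariance estimator whose inputs are themselves Monte Carlo approximations. We give a short proof of this bound. The square root of a batch means variance is a seminorm, so one triangle inequality reduces the problem to a chi-square tail estimate. We need no entrywise expansion and no earlier theorem about batch means. The proof also identifies the batch sizes for which the bound holds with a given exponent. The other two theorems of Kang, Hughes and Haran take a few lines each. We improve their bound for the kernel Stein discrepancy, and we show that their bound for independent samples holds in expectation but needs an iterated logarithm to hold almost surely.
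\end{abstract}

\noindent{\it Keywords:} Batch means, Doubly intractable distributions, Kernel Stein discrepancy, Markov chain Monte Carlo, Strong invariance principle

\section{Introduction}

Many models for lattice data, networks and counts have a likelihood $f(x\mid\theta)=h(x\mid\theta)/c(\theta)$ in which $c(\theta)$ cannot be computed. The fastest algorithms for the resulting posterior $\pi$ need not have $\pi$ as their limiting distribution \citep[see][for reviews]{Park2018,Haran2026}. To help users tune these algorithms, \citet{Kang2024}, hereafter KHH, introduced an approximate curvature diagnostic (ACD) and an approximation (AIKS) to the kernel Stein discrepancy of \citet{Gorham2017}.

The ACD standardizes a sample average by a covariance matrix that is estimated in two stages, from $n$ posterior draws and from $N$ auxiliary draws at each of them. Theorem~2 of KHH bounds the error of this estimate for Markov chain samples. We regard it as their main theorem, since all three of their applications use Markov chain Monte Carlo. Their Theorems~1 and~3 treat independent samples and AIKS.

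Almost sure results for batch means are usually derived from a strong invariance principle, which couples the partial sums of the chain with a Brownian motion \citep{Damerdji1994,Jones2006,Vats2019}. Explicit coupling rates, and their consequences for batch means, are given by \citet{Banerjee2024} and \citet{Pengel2024}. The argument closest to ours is a consistency lemma of \citet{delaCruz2026}, who compare normalized batch sums directly with Brownian increments. We claim no priority for that comparison. These works concern exactly evaluated functions. KHH add the second stage by expanding the estimator entry by entry.

In this article we treat both stages at once by taking a square root before estimating anything. A sample standard deviation is a seminorm, so the auxiliary error, the coupling error and the Gaussian fluctuation simply add. Apart from textbook inequalities, the proof of the main theorem quotes only the strong invariance principle. That principle is the first assertion of the theorem of KHH, and they quote it too.

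Section~\ref{sec:acd} describes the estimator and states the main theorem. Section~\ref{sec:other} covers independent samples and AIKS. We compare the proofs in Section~\ref{sec:comp} and note the remaining limitations in Section~\ref{sec:disc}. The main proof occupies Appendices~\ref{app:lemma} and~\ref{app:main}. The later appendices are not needed for it.

\section{The Approximate Curvature Diagnostic}
\label{sec:acd}

\subsection{A Two-Stage Batch Means Estimator}

Let $\pi_0$ be the prior density of $\theta\in\mathbb{R}^p$, and put $\ell(y,\theta)=\log h(y\mid\theta)$. All derivatives are with respect to $\theta$. Define
\[
g(y,\theta)=\bigl(\nabla\ell,\ \nabla^2\ell+\nabla\ell\,\nabla\ell^\top\bigr),
\qquad
\mu(\theta)=(\mu_1,\mu_2)=\E_{y\sim f(\cdot\mid\theta)}\,g(y,\theta).
\]
The score and Hessian of the log posterior are
\[
u=\nabla\log\pi_0+\nabla\ell(x,\cdot)-\mu_1,
\qquad
H=\nabla^2\log\pi_0+\nabla^2\ell(x,\cdot)-\mu_2+\mu_1\mu_1^\top,
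\]
and the diagnostic is built from the half-vectorization $d(\theta)=\mathrm{vech}(uu^\top+H)$. Throughout we impose Assumptions~1 and~2 of KHH, in the uniform sense in which their proofs use them.

\begin{assumption}
\label{ass:bounded}
The first and second derivatives of $\log\pi_0(\theta)$ and $\ell(y,\theta)$ are bounded uniformly in $\theta$ and $y$.
\end{assumption}

Given a sample $\theta^{(1)},\theta^{(2)},\dots$, write $d_i=d(\theta^{(i)})$. The approximation $\hat d_i$ is obtained by replacing $\mu(\theta^{(i)})$ with the average $\hat\mu_i$ of $g(\cdot,\theta^{(i)})$ over $N$ auxiliary draws.

Let $b=b_{n,N}$ be the batch size, let $a=\lfloor n/b\rfloor\ge2$, and let $I_j=\{(j-1)b+1,\dots,jb\}$. Write $\bar d_j$ for the mean of $\hat d_i$ over $I_j$, and $\bar d$ for the mean of $\bar d_1,\dots,\bar d_a$. The estimator and its target are
\[
\hat\Sigma_{n,N}=\frac{b}{a-1}\sum_{j=1}^a(\bar d_j-\bar d)(\bar d_j-\bar d)^\top,
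\qquad
\Sigma=\sum_{k\in\mathbb{Z}}\mathrm{cov}_\pi(d_0,d_k),
\]
where the covariances are those of the stationary chain. In an almost sure $\cO(\cdot)$ statement the constant may be random, but it does not depend on $n$ or $N$. Unmarked norms are Euclidean.

KHH do not specify the auxiliary sampler fully. Their proof takes $\|\hat d_i-d_i\|=\cO(N^{-1/2})$, at all sample points together, from the ergodic theorem. We use only the weaker property
\begin{equation}
\label{eq:R}
R^2:=\frac1n\sum_{i=1}^n\|\hat d_i-d_i\|^2=\cO\Bigl(\frac1N+\frac1n\Bigr)\quad\text{almost surely},
\end{equation}
so our proof applies whenever their premise holds.

The ergodic theorem gives no rate, so we also prove \eqref{eq:R} for the basic scheme, which we adopt unless we say otherwise. In this scheme each sample point has its own auxiliary run, and the runs are independent given the sample. A run consists either of exact independent draws from $f(\cdot\mid\theta)$, or of an arbitrarily started Markov chain whose kernel $K_\theta$ satisfies
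\[
\sum_{k\ge1}\,\sup_{y,\theta}\|K_\theta^k(y,\cdot)-f(\cdot\mid\theta)\|_{\mathrm{TV}}<\infty.
\]
The draws may be reused or regenerated as $n$ and $N$ change.

\begin{lemma}
\label{lem:aux}
The vectors $d_i$ and $\hat d_i$ are uniformly bounded, and \eqref{eq:R} holds.
\end{lemma}

Appendix~\ref{app:lemma} contains the proof.

\subsection{An Error Bound for Markov Chain Samples}

A $\pi$-invariant chain with kernel $P$ is polynomially ergodic of order $m$ if
\[
\|P^k(\theta,\cdot)-\pi\|_{\mathrm{TV}}\le M(\theta)k^{-m}\qquad(k\ge1)
\]
for a finite function $M$ with $\E_\pi M<\infty$. KHH require $m>(1+\epsilon_1)(1+2/\delta)$ for some $\epsilon_1,\delta>0$, which is equivalent to $m>1$.

The strong invariance principle is due to \citet[Theorem~4]{Kuelbs1980}. We use its form for Markov chains, given by \citet{Vats2018} and in the first assertion of \citet[Theorem~2]{Vats2019}. If the chain is as above and $\E_\pi\|d\|^{2+\delta}<\infty$, then on a rich enough probability space there are a standard Brownian motion $B$, a matrix $L$ with $LL^\top=\Sigma$, a finite random variable $D$ and a number $\lambda_0\in(0,1/2]$ such that, almost surely,
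\begin{equation}
\label{eq:sip}
\Bigl\|\sum_{i=1}^n(d_i-\E_\pi d)-LB(n)\Bigr\|\le Dn^{1/2-\lambda_0}\qquad(n\ge1).
\end{equation}
This is Condition~1 of \citet{Vats2019} with $\gamma(n)=n^{1/2-\lambda_0}$. It applies here because $d$ is bounded.

KHH also impose their Assumption~3 and Condition~2 of \citet{Vats2019} on the batch size. We need only the following part of these conditions.

\begin{assumption}
\label{ass:batch}
As $n$ and $N$ grow, $b=\cO(N)$. As a sequence in $n$, the batch size $b_n$ is nondecreasing, and $\sum_n(b_n/n)^\nu<\infty$ for some $\nu\ge1$.
\end{assumption}

\begin{theorem}
\label{thm:main}
Let the sample come from a $\pi$-invariant chain that is polynomially ergodic of order $m>1$, and let Assumption~\ref{ass:bounded} hold.
\begin{enumerate}
\item[(i)] Let $\lambda_0$ be any exponent for which \eqref{eq:sip} holds, and let $0<\lambda<\lambda_0$. If $b=\cO(N)$ and $b=\cO(n^{1-\lambda})$, then almost surely
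\begin{equation}
\label{eq:main}
\|\hat\Sigma_{n,N}-\Sigma\|_{\max}
\le\cO\bigl[\{(\log n)/b\}^{1/2}n^{1/2-\lambda}\bigr]+\cO\bigl[(b/N)^{1/2}\bigr].
\end{equation}
The value $\lambda=\lambda_0$ is also allowed when $b\ge n^{1-2\lambda_0}$.
\item[(ii)] Under Assumption~\ref{ass:batch} there is a $\lambda>0$ for which Condition~1 holds with $\gamma(n)=n^{1/2-\lambda}$ and \eqref{eq:main} holds almost surely.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} contains the proof. Part~(ii) is Theorem~2 of KHH. Part~(i) says which exponents work. This matters because the right side of \eqref{eq:main} diverges when $\lambda$ is too small.

The exponent in part~(ii) has to depend on the batch sizes as well as on the chain. Indeed, the power $1-\lambda$ in part~(i) cannot be increased.

\begin{proposition}
\label{prop:sharp}
There is a model satisfying Assumption~\ref{ass:bounded} for which an i.i.d.\ sample from $\pi$ has the following property. Whenever \eqref{eq:sip} holds and $0<\eta<\lambda\le\lambda_0$, the almost sure bound \eqref{eq:main} fails for $b=\lfloor n^{1-\eta}\rfloor$ and $N=n^2$.
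\end{proposition}

To save computing time, KHH also share auxiliary runs between sample points by self-normalized importance sampling. Their proofs treat only unweighted averages. Ours extends to shared runs at the cost of a logarithm in part~(i).

\begin{proposition}
\label{prop:shared}
Allow arbitrary dependence between the auxiliary runs, and allow self-normalized importance sampling with unnormalized weights bounded uniformly above and away from zero. Then Theorem~\ref{thm:main}(i) holds with $N/\log n$ in place of $N$ in its hypothesis and in its bound, and Theorem~\ref{thm:main}(ii) holds as stated.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:props}.

\section{Independent Samples and the Kernel Stein Discrepancy}
\label{sec:other}

\subsection{Independent Samples}

For independent samples the ACD estimates $V=\E_\pi(dd^\top)$ by $\hat V_{n,N}=n^{-1}\sum_{i\le n}\hat d_i\hat d_i^\top$. Theorem~1 of KHH asserts that the error is $\cO(n^{-1/2})+\cO(N^{-1/2})$ almost surely. In that form the statement is false. The correct version is as follows.

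\begin{proposition}
\label{prop:iid}
For an i.i.d.\ sample from $\pi$,
\begin{align*}
\E\|\hat V_{n,N}-V\|_{\max}&=\cO(n^{-1/2}+N^{-1/2}),\\
\|\hat V_{n,N}-V\|_{\max}&=\cO\bigl[\{(\log\log n)/n\}^{1/2}+N^{-1/2}\bigr]\quad\text{almost surely }(n\ge3).
\end{align*}
The factor $\log\log n$ cannot be removed unless $dd^\top$ is almost surely constant.
\end{proposition}

\subsection{The Approximate Kernel Stein Discrepancy}

Let $k(\theta,\theta')=(c_0^2+\|\theta-\theta'\|^2)^\beta$, with $c_0>0$ and $-1<\beta<0$, and let $\mathcal{H}$ be its reproducing kernel Hilbert space. Fix sample points $\theta^{(1)},\dots,\theta^{(n)}$ with probability weights $q_i$. Their kernel Stein discrepancy is $\mathcal{S}=\|(W_1,\dots,W_p)\|$, where
\[
W_j=\Bigl\|\sum_{i=1}^n q_i\bigl\{u_j(\theta^{(i)})\,k(\theta^{(i)},\cdot)+\partial_jk(\theta^{(i)},\cdot)\bigr\}\Bigr\|_{\mathcal{H}}
\]
and $\partial_j$ acts on the first argument. Expanding $W_j^2$ gives the usual double sum of Stein kernels \citep[Proposition~2]{Gorham2017}. Replacing $u$ with an approximation $\hat u$ defines $\hat W_j$ and the AIKS $\hat{\mathcal{S}}$. Here we follow the proof of Theorem~3 of KHH, since their definition of AIKS displays the square of this quantity.

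\begin{proposition}
\label{prop:aiks}
For any approximate scores,
\[
|\hat{\mathcal{S}}-\mathcal{S}|\le c_0^\beta\sum_{i=1}^nq_i\|\hat u(\theta^{(i)})-u(\theta^{(i)})\|.
\]
In the setting of Section~\ref{sec:acd} the right side is $\cO[\{(\log N)/N\}^{1/2}]$ almost surely as $N\to\infty$.
\end{proposition}

Theorem~3 of KHH passes from a score error of $\cO(N^{-1/2})$ to a discrepancy error of $\cO(N^{-1/4})$. The inequality above shows that nothing need be lost in this passage. Appendix~\ref{app:other} proves Propositions~\ref{prop:iid} and~\ref{prop:aiks}.

\section{Comparison of Proofs}
\label{sec:comp}

KHH split the error of $\hat\Sigma_{n,N}$ into two parts. For the estimator computed from the exact $d_i$ they cite the batch means theorem of \citet{Vats2019}. That theorem has its own proof in a supplement, and its statement gives convergence without a rate. For the auxiliary part they expand products of centered batch means, and they bound each batch mean about its expectation by $\cO(b^{-1/2})$. They do not show that this bound holds for all batches together.

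Our proof replaces both parts with the triangle inequality \eqref{eq:triangle}. It has no cross terms, and it uses no bound on an individual batch mean of the chain. The grand mean needs no separate treatment, because centering can only lower a sum of squares.

Three one-line estimates settle every case in which the right side of \eqref{eq:main} stays bounded. One further paragraph covers the short batches for which it diverges, so that the theorem is proved over its whole range.

\section{Discussion}
\label{sec:disc}

Working with standard deviations gives a short proof of the two-stage batch means bound and an explicit range of batch sizes. Steps~1--4 of the proof use only \eqref{eq:R} and \eqref{eq:sip}. They therefore apply to any process that satisfies a strong invariance principle and is observed with a small mean square error.

Two limitations of the original theorem remain. Assumption~\ref{ass:bounded} excludes models with unbounded sufficient statistics, such as Conway--Maxwell--Poisson regression. Also, KHH recommend batch sizes of at most $n^{1/3}$, and for these the right side of \eqref{eq:main} tends to zero only if $\lambda>1/3$. Using the bound there requires a correspondingly accurate coupling in \eqref{eq:sip}.

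\appendix

\section{Proof of Lemma~\ref{lem:aux}}
\label{app:lemma}

The letter $C$ denotes constants that may change from line to line. By Assumption~\ref{ass:bounded}, $d$ is a quadratic polynomial in $\mu$ with bounded coefficients, and $\mu(\theta^{(i)})$ and $\hat\mu_i$ lie in a fixed ball. Hence $d_i$ and $\hat d_i$ are bounded, and $\|\hat d_i-d_i\|\le C\|\hat\mu_i-\mu(\theta^{(i)})\|$.

Condition on the sample. For exact draws, Hoeffding's inequality in each coordinate gives
\begin{equation}
\label{eq:hoeff}
\Pr\{N\|\hat\mu_i-\mu(\theta^{(i)})\|^2>t\}\le Ce^{-t/C}\qquad(t>0).
\end{equation}
For a Markov run $y_1,\dots,y_N$ we use the device of \citet{Glynn2002}. The function $\psi=\sum_{k\ge0}K_\theta^k(g-\mu)$ is uniformly bounded and $g-\mu=\psi-K_\theta\psi$. Thus
\[
N(\hat\mu_i-\mu)=\sum_{j=2}^N\{\psi(y_j)-K_\theta\psi(y_{j-1})\}+\psi(y_1)-K_\theta\psi(y_N).
\]
This is a martingale with bounded increments plus a bounded term, so Azuma's inequality gives \eqref{eq:hoeff}.

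Integrating \eqref{eq:hoeff}, we find a constant $\kappa>0$ such that
\begin{equation}
\label{eq:mgf}
\E\exp(\kappa N\|\hat d_i-d_i\|^2)\le2.
\end{equation}
Independence of the runs and Markov's inequality now give $\Pr(\kappa nNR^2>n+N)\le2^ne^{-n-N}$. This is summable over all pairs $(n,N)$, and the Borel--Cantelli lemma yields \eqref{eq:R}. \qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Part~(ii) follows from part~(i). Under Assumption~\ref{ass:batch},
\[
n\{b_n/(2n)\}^\nu\le\sum_{n<k\le2n}(b_k/k)^\nu=\cO(1),
\]
so $b=\cO(n^{1-1/\nu})$ and any positive $\lambda<\min(\lambda_0,1/\nu)$ will do.

For part~(i), by polarization it suffices to bound $v^\top(\hat\Sigma_{n,N}-\Sigma)v$ for each of finitely many unit vectors $v$. Fix $v$, put $\sigma=(v^\top\Sigma v)^{1/2}$, and define
\[
\hat z_i=v^\top(\hat d_i-\E_\pi d),\qquad
z_i=v^\top(d_i-\E_\pi d),\qquad
w_i=v^\top L\{B(i)-B(i-1)\}.
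\]
For a real sequence $\xi$, write $\xi(I)=\sum_{i\in I}\xi_i$. Let $s(\xi)$ be the sample standard deviation, with divisor $a-1$, of the numbers $\xi(I_1)/\sqrt b,\dots,\xi(I_a)/\sqrt b$. Then $s(\hat z)^2=v^\top\hat\Sigma_{n,N}v$.

Since $s(\xi)$ is the Euclidean norm of a linear function of $\xi$, it is a seminorm. Therefore
\begin{equation}
\label{eq:triangle}
\Delta:=|s(\hat z)-\sigma|\le s(\hat z-z)+s(z-w)+|s(w)-\sigma|.
\end{equation}
Centering lowers a sum of squares, and $n<(a+1)b\le3(a-1)b$, so
\begin{equation}
\label{eq:center}
s(\xi)^2\le\frac3n\sum_{j=1}^a\xi(I_j)^2.
\end{equation}

\paragraph{Step 1: the auxiliary error.}
By \eqref{eq:center}, the Cauchy--Schwarz inequality in each batch, and \eqref{eq:R},
\[
s(\hat z-z)^2\le3bR^2=\cO(b/N+b/n).
\]

\paragraph{Step 2: the coupling error.}
A batch sum is a difference of two partial sums. So \eqref{eq:sip} and \eqref{eq:center} give
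\[
s(z-w)^2\le\frac{3a}{n}\bigl(2Dn^{1/2-\lambda_0}\bigr)^2=\cO(n^{1-2\lambda_0}/b).
\]

\paragraph{Step 3: the Gaussian fluctuation.}
The $w(I_j)/\sqrt b$ are independent $\mathrm{N}(0,\sigma^2)$ variables, so $s(w)^2$ has the law of $\sigma^2\chi^2_{a-1}/(a-1)$. The standard chi-square tail bound is $\Pr\{|s(w)-\sigma|>\sigma t\}\le2e^{-(a-1)t^2/2}$. For $t^2=6(\log n)/(a-1)$ the right side is $2n^{-3}$, which is summable over all pairs $b\le n$. By Borel--Cantelli,
\[
|s(w)-\sigma|^2=\cO\{b(\log n)/n\}.
\]

\paragraph{Step 4: squaring.}
Substituting in \eqref{eq:triangle}, we have almost surely
\begin{equation}
\label{eq:delta}
\Delta=\cO\Biggl(\sqrt{\frac bN}+\frac{n^{1/2-\lambda_0}}{\sqrt b}+\sqrt{\frac{b\log n}{n}}\Biggr).
\end{equation}
Let $\alpha=\{(\log n)/b\}^{1/2}n^{1/2-\lambda}$. The second term in \eqref{eq:delta} is $\cO(\alpha)$ for $\lambda\le\lambda_0$, and the third equals $bn^{\lambda-1}\alpha=\cO(\alpha)$. The first and third terms are bounded by hypothesis. If $b\ge n^{1-2\lambda_0}$, the second is bounded too, and then
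\[
|s(\hat z)^2-\sigma^2|\le\Delta(\Delta+2\sigma)=\cO(\Delta)=\cO\bigl(\alpha+\sqrt{b/N}\bigr).
\]
This is \eqref{eq:main}.

\paragraph{Step 5: short batches.}
It remains to treat $b<n^{1-2\lambda_0}$ with $\lambda<\lambda_0$, where $\alpha$ diverges. Here \eqref{eq:delta} gives $\Delta=\cO(n^{1/2-\lambda_0}/\sqrt b)=\cO(n^{\lambda-\lambda_0}\alpha)$. By Step~1,
\[
|s(\hat z)^2-\sigma^2|=\Delta\{s(\hat z)+\sigma\}\le\Delta\{s(z)+\cO(1)\}.
\]
So it suffices to show that $s(z)=\cO(\log^2n)$ uniformly in $b$. We use the Rademacher--Menshov dyadic decomposition, in the way \citet{Lewko2012} apply it to square variation.

Condition on $\theta^{(1)}$, and allow $C$ to depend on it. Put $\phi=v^\top(d-\E_\pi d)$. For $i\le j$,
\[
|\E z_iz_j|\le C\,\E|P^{j-i}\phi(\theta^{(i)})|\le C\{(j-i+1)^{-m}+i^{-m}\}.
\]
Indeed, the bounded function $|P^{j-i}\phi|$ has $\pi$-mean at most $C(j-i+1)^{-m}$, and the law of $\theta^{(i)}$ is within $Ci^{-m}$ of $\pi$ in total variation. As $m>1$, summing gives $\E z(I)^2\le C|I|$ for every interval $I$.

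Let $T_k$ be the sum of $z(I)^2$ over all dyadic intervals $I\subseteq\{1,\dots,2^k\}$. Then $\E T_k\le C(k+1)2^k$. Hence $\sum_{k\ge1}T_k/(k^32^k)$ has finite mean, and $T_k=\cO(k^32^k)$ almost surely. Now take $2^{k-1}<n\le2^k$. Each batch is a disjoint union of at most $2(k+1)$ dyadic intervals, and different batches use different intervals. By \eqref{eq:center} and Cauchy--Schwarz,
\[
s(z)^2\le6(k+1)T_k/n=\cO(\log^4n).
\]
This completes the proof. \qed

\section{Proofs of Propositions~\ref{prop:sharp} and~\ref{prop:shared}}
\label{app:props}

\paragraph{Proposition~\ref{prop:sharp}.}
Take $p=1$, $h\equiv1$ on $\{0,1\}$, and the standard logistic prior. Then $u=-\tanh(\theta/2)$ is uniform on $(-1,1)$ under $\pi$, and $\hat d=d=(3u^2-1)/2$. Assumption~\ref{ass:bounded} holds, and $\Sigma=\sigma^2=1/5$.

We have $a\sim n^\eta$, so Step~2 gives $\sqrt a\,s(z-w)=\cO(n^{\eta-\lambda_0})\to0$. The central limit theorem for $\chi^2_{a-1}$ then shows that $\sqrt a\,(\hat\Sigma_{n,N}-\Sigma)$ converges in law to $\mathrm{N}(0,2\sigma^4)$. But \eqref{eq:main} would make this quantity $\cO(n^{\eta-\lambda}\sqrt{\log n}+n^{-1/2})$ almost surely, and so it would tend to zero. \qed

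\paragraph{Proposition~\ref{prop:shared}.}
A self-normalized average is a convex combination of values of $g$, so it stays in a fixed ball. It is also a ratio of two averages of bounded functions, with the denominator bounded below, and hence a Lipschitz function of those averages. Thus \eqref{eq:hoeff} and \eqref{eq:mgf} still hold.

Jensen's inequality gives $\E\exp(\kappa NR^2)\le2$ without any independence. So $\Pr\{\kappa NR^2>2\log(nN)\}\le2(nN)^{-2}$. By Borel--Cantelli and the inequality $\log N\le\log n+N/n$,
\[
R^2=\cO\{(\log n)/N+1/n\}\quad\text{almost surely}.
\]
This is \eqref{eq:R} with $N/\log n$ in place of $N$, which proves the first claim.

Under Assumption~\ref{ass:batch}, Step~1 now gives $s(\hat z-z)^2=\cO(\log n)$. Step~5 gives $s(z)^2=\cO(\log^4n)$ for every $b$. The left side of \eqref{eq:main} is therefore $\cO(\log^4n)$. For $0<\lambda<\min\{\lambda_0,1/(2\nu)\}$ we have $\alpha\ge n^{1/(2\nu)-\lambda}/C$, so \eqref{eq:main} holds. For such small $\lambda$ the bound diverges, so only the first claim is useful for consistency. \qed

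\section{Proofs of Propositions~\ref{prop:iid} and~\ref{prop:aiks}}
\label{app:other}

\paragraph{Proposition~\ref{prop:iid}.}
Let $V_n=n^{-1}\sum_{i\le n}d_id_i^\top$. The map $d\mapsto dd^\top$ is Lipschitz on bounded sets, so $\|\hat V_{n,N}-V_n\|_{\max}\le CR$. The entries of $V_n-V$ are averages of bounded, centered i.i.d.\ variables. Their variances are $\cO(1/n)$, and $\E R^2=\cO(1/N)$ by \eqref{eq:mgf}. This proves the first bound.

By the law of the iterated logarithm \citep{Hartman1941}, each entry satisfies
\[
\limsup_{n\to\infty}\Bigl(\frac{n}{2\log\log n}\Bigr)^{1/2}|(V_n-V)_{kl}|
=\bigl[\mathrm{var}_\pi\{(dd^\top)_{kl}\}\bigr]^{1/2}\quad\text{almost surely}.
\]
Together with \eqref{eq:R} this proves the second bound. For $N=n$ we have $R=\cO(n^{-1/2})$, so $\hat V_{n,n}-V$ has the same upper limits. One of them is positive unless $dd^\top$ is almost surely constant. The logistic model of Appendix~\ref{app:props} is an explicit example. \qed

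\paragraph{Proposition~\ref{prop:aiks}.}
The derivative terms in $\hat W_j$ and $W_j$ are identical. A similar cancellation is used by \citet{Gorham2020} for subsampled scores. Since $\|k(\theta,\cdot)\|_{\mathcal{H}}=k(\theta,\theta)^{1/2}=c_0^\beta$, the triangle inequality in $\mathcal{H}$ gives
\[
|\hat W_j-W_j|\le c_0^\beta\sum_{i=1}^nq_i|\hat u_j(\theta^{(i)})-u_j(\theta^{(i)})|.
\]
The triangle inequality in $\mathbb{R}^p$ gives the first claim. For the second, note that $\|\hat u(\theta^{(i)})-u(\theta^{(i)})\|\le\|\hat\mu_i-\mu(\theta^{(i)})\|$. Apply \eqref{eq:hoeff} with $t=2C\log N$, and then Borel--Cantelli, at each of the $n$ fixed points. \qed

\begin{thebibliography}{}

\bibitem[Banerjee and Vats(2024)]{Banerjee2024}
Banerjee, A. and Vats, D. (2024).
Multivariate strong invariance principles in Markov chain Monte Carlo.
{\em Electronic Journal of Statistics}, 18. arXiv:2211.06855.

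\bibitem[Damerdji(1994)]{Damerdji1994}
Damerdji, H. (1994).
Strong consistency of the variance estimator in steady-state simulation output analysis.
{\em Mathematics of Operations Research}, 19:494--512.

\bibitem[de la Cruz and Humeniy(2026)]{delaCruz2026}
de la Cruz, R. and Humeniy, N. (2026).
Geometric ergodicity of the Gibbs sampler for linear mixed models with heavy-tailed errors and random effects.
arXiv:2612.02663.

\bibitem[Glynn and Ormoneit(2002)]{Glynn2002}
Glynn, P.~W. and Ormoneit, D. (2002).
Hoeffding's inequality for uniformly ergodic Markov chains.
{\em Statistics \& Probability Letters}, 56:143--146.

\bibitem[Gorham and Mackey(2017)]{Gorham2017}
Gorham, J. and Mackey, L. (2017).
Measuring sample quality with kernels.
In {\em Proceedings of the 34th International Conference on Machine Learning}, pages 1292--1301.

\bibitem[Gorham et~al.(2020)]{Gorham2020}
Gorham, J., Raj, A., and Mackey, L. (2020).
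Stochastic Stein discrepancies.
In {\em Advances in Neural Information Processing Systems}, volume~33. arXiv:2007.02857.

\bibitem[Haran et~al.(2026)]{Haran2026}
Haran, M., Kang, B., and Park, J. (2026).
Algorithms for models with intractable normalizing functions.
arXiv:2603.17460.

\bibitem[Hartman and Wintner(1941)]{Hartman1941}
Hartman, P. and Wintner, A. (1941).
On the law of the iterated logarithm.
{\em American Journal of Mathematics}, 63:169--176.

\bibitem[Jones et~al.(2006)]{Jones2006}
Jones, G.~L., Haran, M., Caffo, B.~S., and Neath, R. (2006).
Fixed-width output analysis for Markov chain Monte Carlo.
{\em Journal of the American Statistical Association}, 101:1537--1547.

\bibitem[Kang et~al.(2024)]{Kang2024}
Kang, B., Hughes, J., and Haran, M. (2024).
Measuring sample quality in algorithms for intractable normalizing function problems.
{\em Journal of Machine Learning Research}, 25(286):1--32. arXiv:2109.05121.

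\bibitem[Kuelbs and Philipp(1980)]{Kuelbs1980}
Kuelbs, J. and Philipp, W. (1980).
Almost sure invariance principles for partial sums of mixing $B$-valued random variables.
{\em Annals of Probability}, 8:1003--1036.

\bibitem[Lewko and Lewko(2012)]{Lewko2012}
Lewko, A. and Lewko, M. (2012).
Estimates for the square variation of partial sums of Fourier series and their rearrangements.
{\em Journal of Functional Analysis}, 262:2561--2607. arXiv:1106.0871.

\bibitem[Park and Haran(2018)]{Park2018}
Park, J. and Haran, M. (2018).
Bayesian inference in the presence of intractable normalizing functions.
{\em Journal of the American Statistical Association}, 113:1372--1390.

\bibitem[Pengel et~al.(2024)]{Pengel2024}
Pengel, A., Yang, J., and Zhou, Z. (2024).
Gaussian approximation and output analysis for high-dimensional MCMC.
arXiv:2407.05492.

\bibitem[Vats et~al.(2018)]{Vats2018}
Vats, D., Flegal, J.~M., and Jones, G.~L. (2018).
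Strong consistency of multivariate spectral variance estimators in Markov chain Monte Carlo.
{\em Bernoulli}, 24:1860--1909. arXiv:1507.08266.

\bibitem[Vats et~al.(2019)]{Vats2019}
Vats, D., Flegal, J.~M., and Jones, G.~L. (2019).
Multivariate output analysis for Markov chain Monte Carlo.
{\em Biometrika}, 106:321--337. Numbering as in arXiv:1512.07713.

\end{thebibliography}

\end{document}
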